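# Lossless Delayed Gradient Averaging: The Round-Trip Cost of Reproducing Synchronous SGD on Similar Convex Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Delayed gradient averaging (DGA) hides latency in federated learning by letting a local gradient stand in for a global gradient that has not yet arrived. The resulting model differs from the one that synchronous training would produce. This paper determines how many round trips are needed to remove the difference. We assume convex $L$-smooth sample losses, a stepsize $\eta\le 1/(8L)$, any data-independent participation schedule, and a server whose own expected loss has curvature within a factor $\kappa$ of that of the training loss. An iterated form of DGA then reproduces all $T$ iterates of synchronous SGD, on the same samples, to relative accuracy $\epsilon$. It uses $O(\kappa\log(T/\epsilon))$ round trips, each with one pass over the clients' samples, and needs neither strong convexity nor bounded gradients. For identically distributed data, with $\eta L$ and $\epsilon$ inverse polynomial in $T$, a constant number of round trips suffices. With exact gradients, each round trip multiplies the bound on the squared error by $1-1/\kappa$. We prove that this factor is optimal in high dimension among all randomized gradient-based protocols, even with unlimited bandwidth and subexponentially many local queries. The lower bound also holds for finding a minimizer, so relative similarity alone does not permit accelerated communication.

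## KEYWORDS

federated learning, delayed gradient, relative similarity, communication lower bound

## 1 INTRODUCTION

Federated learning (FL) trains a model on data that stay with the clients. Its natural benchmark is synchronous stochastic gradient descent (SGD), in which every step uses gradients computed at the current model. This benchmark pays one round trip per step. If a round trip takes as long as $D$ gradient computations, then $T$ steps take time of order $T(1+D)$.

Delayed gradient averaging [25] avoids the wait. A client proceeds with its own gradient and replaces it when the global gradient arrives. Li and Gong [15] combined this idea with anarchic participation [24] in the AFL-DGA algorithm. They argue that gradients computed during the wait are useful despite their bias. Their bound has a delay term of order $ND^2/T$ for $N$ clients, which is dominated by $1/\sqrt{NT}$ only when $D=O(T^{1/4}N^{-3/4})$. In that bound the local gradients appear only as a source of error.

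This leaves a basic question. *If a local gradient is an imperfect stand-in for the global one, how many round trips are needed to obtain the models that training without latency would have produced?* Reproducing the run is stronger than matching its worst-case rate. It preserves the behavior of SGD on the actual instance, including its last iterate and its choice among many minimizers.

We answer the question for smooth convex sample losses. The quality of the stand-in is measured by a number $\kappa\ge1$: the curvature of the expected training loss must lie between $1/\kappa$ and $1$ times that of a loss held by the server. This condition holds under bounded density ratios, and it places no bound on the dissimilarity of the clients' gradients. Our contributions are the following.

- We analyze Iterated Delayed Gradient Averaging (IDGA). For $\eta\le1/(8L)$ and any data-independent participation schedule, it reproduces synchronous SGD in $O(\kappa\log(T/\epsilon))$ round trips. For identically distributed data, its error bound contracts by $6\eta L$ per round trip.
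- We prove a matching lower bound for randomized protocols in high dimension. For fixed $\kappa>1$ and accuracy inverse polynomial in $\eta LT\to\infty$, the optimal number of round trips is
$$(1+o(1))\,\frac{\log(\eta LT/\epsilon^2)}{\log(\kappa/(\kappa-1))},$$
provided that gradients are exact or $\eta L\to0$.
- The same construction shows that $1-1/\kappa$ is the optimal worst-case rate per round trip for distributed minimization under relative similarity. The $\sqrt\kappa$ dependence available for quadratics does not extend to general smooth convex losses.
- We show that subsampling the corrections reduces the expected number of gradient evaluations per sample to $O(\log(\kappa T/\epsilon))$ when $\eta L\le1/(16\kappa)$.

Section 2 discusses earlier work, Section 3 describes the model and the algorithm, and Section 4 states the results. Section 5 concludes. The paper is theoretical, and all proofs are in the appendices.

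## 2 RELATED WORK

Three lines of work are closest to this paper.

**Federated Learning with Overlapped Communication.** DGA [25] and AFL-DGA [15] correct a local model with a delayed global gradient. LOSCAR-SGD [21] and LACCO [12] are recent methods that also overlap computation with communication. These works bound a stationarity measure for nonconvex losses. They do not recover the synchronous run.

**Distributed Optimization under Similarity.** DANE [22] uses a local loss as a preconditioner, and DSVRG [14] obtains logarithmic round counts for well-conditioned problems with randomly partitioned data. If Hessians differ by at most $\delta$ and the loss is $\mu$-strongly convex, the optimal round count scales as $\sqrt{\delta/\mu}$ [2, 13]. Under relative similarity, the Bregman gradient method has rate $1-1/\kappa$ [3, 18], and SPAG [10] accelerates asymptotically under additional regularity. Dragomir et al. [7] rule out acceleration for a class of Bregman methods in which calls to the reference function are also counted. Our lower bound leaves such calls uncharged, as the distributed setting requires.

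**Parallel-in-Time Training.** Parareal [17] corrects a cheap simulation by expensive evaluations along the previous trajectory. Horizon-independent contraction is known for linear parabolic problems [8]. Related methods for gradient iterations include SymSGD [20], multigrid in time [1], and PASO [19], which is guaranteed to recover $T$ steps within $T$ iterations. Parallel Newton methods use Jacobians and are fast for contracting dynamics [9]. The recursion we study is a parareal recursion whose cheap step uses the server's data. Our contributions are its analysis for random convex losses and the proof that its rate is optimal.

## 3 ITERATED DELAYED GRADIENT AVERAGING

This section defines the run to be reproduced, presents the algorithm, and explains why it works.

### 3.1 System Setting and Problem Formulation

There are $N$ clients, and client 1 hosts the server. Client $i$ has a distribution $\mathcal P_i$ and a loss $F_i(x)=\mathrm E_{\xi\sim\mathcal P_i}f(x;\xi)$ on $\mathbb R^d$.

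At step $t$, any nonempty set of clients contributes any numbers of fresh samples. Let $f_t$ be a weighted average of their losses, and let $F^t=\mathrm Ef_t$. The participants, sample counts and weights are arbitrary, but they do not depend on the data. The *synchronous run* starts at a fixed $x_0$ and is given by
$$x_{t+1}=x_t-\eta\nabla f_t(x_t),\qquad t=0,\dots,T-1. \tag{1}$$
Let $B^2=\max_{t\le T}\mathrm E\|x_t-x_0\|^2$. A protocol *reproduces the run to accuracy $\epsilon$* if the server outputs points $\hat x_t$ with
$$\max_{t\le T}\mathrm E\|\hat x_t-x_t\|^2\le\epsilon^2B^2.$$

In one *round trip*, the server sends arbitrary messages, the other clients compute, and they send arbitrary replies. Each party accesses its own losses by adaptive queries that return values and gradients. The server may compute before, between and after round trips. Protocols may use shared randomness. The only limit on computation is that the number of queries is $e^{o(d)}$ as $d\to\infty$ with the other parameters fixed.

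For each step, the server has a *draft loss* $h_t$ that it can evaluate without communication, with $\mathrm Eh_t=H$. The main example is a fixed multiple of the loss of one of its own samples.

### 3.2 Algorithm Design of IDGA

IDGA computes trajectories $w^0,w^1,\dots,w^R$, which we call levels. Level $r$ uses the direction
$$g_t^r=\beta\nabla h_t(w_t^r)-\beta\nabla h_t(w_t^{r-1})+\nabla f_t(w_t^{r-1}), \tag{2}$$
where $\beta\in[1,2]$. As in DGA, a current local gradient is used, and an old local gradient is exchanged for the corresponding global one.

> **Algorithm 1** Iterated Delayed Gradient Averaging (IDGA)
>
> **Input:** $x_0$, stepsize $\eta$, gain $\beta$, number of round trips $R$.
>
> Set $w_t^0=x_0$ for all $t$.
>
> **For** $r=1,\dots,R$:
> 1. **Server:** for every $t$, send $w_t^{r-1}$ to the participants of step $t$.
> 2. **Clients:** return the gradients of their step-$t$ samples at $w_t^{r-1}$, using the same samples for every $r$.
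> 3. **Server:** set $w_0^r=x_0$ and compute $w_{t+1}^r=w_t^r-\eta g_t^r$ for $t=0,\dots,T-1$.
>
> **Return** $w_0^R,\dots,w_T^R$.

Replies may arrive in any order and after any finite delay without changing the output. Level $r$ can execute step $t$ as soon as the replies for steps up to $t$ have arrived. The levels can therefore run as a pipeline, each trailing the previous one by a round trip.

### 3.3 Rationale of IDGA

DGA corrects an old gradient but keeps the later gradients that were computed from the uncorrected model. IDGA recomputes them. If $w^{r-1}$ is the synchronous run, then so is $w^r$, so the iteration has the desired fixed point.

Reusing a sample usually introduces bias. Here $w_t^r$ depends only on samples from steps before $t$, however large $r$ is. The samples of step $t$ are therefore independent of the points at which they are evaluated, at every level. For this reason, only the *expected* losses need to be similar.

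Finally, an error in one level affects the next only through the curvature of the losses. Under relative similarity, the draft loss damps errors in the same directions. We therefore measure error by a Bregman divergence summed over the whole run. This quantity contracts by a factor that does not depend on $T$.

## 4 CONVERGENCE ANALYSIS OF IDGA

Write $\phi\preceq\psi$ if $\psi-\phi$ is convex. Let
$$V_\phi(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle.$$
Then $\phi\preceq\psi$ implies $V_\phi\le V_\psi$.

**Assumption 1 (Convexity and Smoothness).** All sample losses and draft losses are convex and $L$-smooth. Their values and gradients at $x_0$ are square integrable.

**Assumption 2 (Independent Steps).** The pairs $(f_t,h_t)$ are independent across $t$.

**Assumption 3 (Relative Similarity).** There is $\kappa\ge1$ such that $H/\kappa\preceq F^t\preceq H$ for all $t$.

For identically distributed data, Assumption 3 holds with $H=F_1$ and $\kappa=1$. If $0<a\le d\mathcal P_i/d\mathcal P_1\le b$ for all $i$, it holds for every schedule with $H=bF_1$ and $\kappa=b/a$. Indeed, $bF_1-F_i$ and $F_i-aF_1$ are nonnegative mixtures of convex functions. In this case $L$ must also bound the smoothness of the scaled draft losses.

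For least squares and logistic regression, the Hessian does not depend on the label. The density condition is then needed only for the features, and the clients' labeling rules may be unrelated.

### 4.1 Main Results

Throughout, $q=1-1/\kappa$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $R\ge1$. Choose the parameters in either of two ways.*

*(a) Let $\eta L\le1/8$, $\beta=1/(1-4\eta L)$ and $\theta=1-(1-6\eta L)/\kappa$.*

*(b) If gradients are exact, meaning $f_t=F^t$ and $h_t=H$, let $\eta L\le1/2$, $\beta=1$ and $\theta=q$.*

*Then IDGA satisfies*
$$\max_{t\le T}\mathrm E\|w_t^R-x_t\|^2\le2\theta^R\,\eta LT\,B^2. \tag{3}$$
*Moreover, for every $u>0$, the probability that $\max_{t\le T}\|w_t^R-x_t\|^2\ge u$ is at most the right side of (3) divided by $u$.*

**Remark:** In case (a), $\theta\le1-1/(4\kappa)$, so $O(\kappa\log(T/\epsilon))$ round trips suffice. If $\kappa=1$, then $\theta=6\eta L$. For $\eta L=T^{-a}$ and $\epsilon=T^{-c}$ with fixed $a,c>0$, the number of round trips then stays bounded as $T$ grows.

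The next theorem shows that the factor $q$ cannot be improved.

**Theorem 2.** *There is an absolute constant $C\ge3$ with the following property. Let $\kappa>1$, $R\ge0$, $\eta\le1/L$, and*
$$A=C\kappa(R+1)^5q^{-4}.$$
*Consider any randomized protocol with $R$ round trips and output $\hat x$. Each inequality below holds on some instance of sufficiently large dimension that satisfies Assumptions 1–3 and has three clients, exact gradients, and $F^t=F=(F_1+F_2+F_3)/3$.*

*(a) If $\eta LT\ge A$, then*
$$\mathrm E\|\hat x-x_T\|^2\ \ge\ A^{-1}\min\{1,\ q^R\eta LT\}\,B^2\ >\ 0.$$

*(b) With $x^\star$ the minimizer of $F$,*
$$\mathrm EF(\hat x)-F(x^\star)\ \ge\ A^{-1}q^R\,V_H(x^\star,x_0)\ >\ 0.$$

**Remark:** The Bregman gradient method uses one round trip per iteration and guarantees $F(\hat x)-F(x^\star)\le q^RV_H(x^\star,x_0)$ [18]. Since $A$ is polynomial in $R$, part (b) shows that its rate is optimal. By Theorem 1(b), the entire training trajectory can be obtained at the same rate as a single minimizer.

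**Remark:** Some similarity is necessary for a logarithmic round count. Take $\kappa=R+2$ in part (a), so that $q^R\ge1/e$ and $A=O((R+2)^6)$. A protocol whose squared error is below $B^2/(\eta LT)$ for every $\kappa$ must have $A>\eta LT$. It therefore needs $\Omega((\eta LT)^{1/6})$ round trips.

Theorems 1 and 2 determine the round-trip complexity with its leading constant.

**Corollary 1.** *Fix $\kappa>1$ and $c>0$, and let $\epsilon=(\eta LT)^{-c}$. Let $R^\star$ be the least number of round trips that reproduces the run to accuracy $\epsilon$ on every instance satisfying Assumptions 1–3. As $\eta LT\to\infty$ and $\eta L\to0$,*
$$R^\star=(1+o(1))\,\frac{\log(\eta LT/\epsilon^2)}{\log(\kappa/(\kappa-1))}.$$
*For instances with exact gradients, the condition $\eta L\to0$ can be replaced by $\eta L\le1/2$.*

Guarantees for synchronous SGD transfer to IDGA. We illustrate this with the stepsize used in [15].

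**Corollary 2.** *Suppose Assumptions 1–3 hold, and every client contributes one independent sample per step with weight $1/N$. Let $x^\star$ minimize $F=\frac1N\sum_iF_i$, and let $\sigma^2$ bound each client's gradient variance at $x^\star$. Take $T\ge64N$, $\eta=\sqrt N/(L\sqrt T)$, the parameters of Theorem 1(a), and $R\ge\log(8NT)/\log(1/\theta)$. Then*
$$\mathrm EF\Big(\frac1T\sum_{t<T}w_t^R\Big)-F(x^\star)\le\frac{3\,(L\|x_0-x^\star\|^2+2\sigma^2/L)}{\sqrt{NT}}.$$

IDGA differentiates each client sample $R$ times. The snapshot technique of SVRG [11], used in Bregman geometry in [6], reduces this cost. Set
$$\beta=2,\qquad p=\max\{1/\kappa,\,16\eta L\},\qquad m=\lceil2\kappa\rceil,\qquad\vartheta=1-\frac3{8\kappa}.$$

*Sampled IDGA* runs in epochs of $m$ levels and keeps a snapshot trajectory $s$, initially $s_t=x_0$. The first round trip of an epoch also collects every $\nabla f_t(s_t)$. With independent coins $\omega_t^r\sim\mathrm{Bernoulli}(p)$, the update is
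$$w_{t+1}^r=w_t^r-\eta\Big[\frac{\omega_t^r}{p}\,g_t^r+\Big(1-\frac{\omega_t^r}{p}\Big)\nabla f_t(s_t)\Big]. \tag{4}$$
The gradients in $g_t^r$ are computed only if $\omega_t^r=1$. At the end of an epoch, its last level becomes the next $w^0$. The new snapshot is the average of its levels $w^1,\dots,w^m$ with weights proportional to $\vartheta^{m-r}$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\eta L\le1/16$. After $n\ge1$ epochs, which use $n\lceil2\kappa\rceil$ round trips, the last level $w$ of sampled IDGA satisfies*
$$\max_{t\le T}\mathrm E\|w_t-x_t\|^2\le5\kappa\,2^{-n}\,\eta LT\,B^2.$$
*Each sample loss and draft loss is differentiated $O(n(1+\kappa\eta L))$ times in expectation.*

### 4.2 Discussions

**Comparison with DGA and AFL-DGA.** Suppose a gradient takes unit time, a round trip takes time $D$, and each client has at most one sample per step. Ignore vector additions and bandwidth limits. IDGA then takes time $O(R(T+D))$. For $\eta L\le1/(16\kappa)$, sampled IDGA takes expected time
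$$O\big((T+\kappa D)\log(\kappa T/\epsilon)\big).$$
Latency up to $T/\kappa$ therefore costs only a logarithmic factor over training without latency.

For identically distributed data and $N\le T^{1-a}$ with fixed $a>0$, Corollary 2 gives linear speedup in time $O(T+D)$. This tolerates $D=\Theta(T)$, compared with $D=O(T^{1/4}N^{-3/4})$ in [15]. Few-round *optimization* is already known for such data [14]. What is new is that the synchronous iterates themselves are recovered.

The assumptions differ. The analyses in [15, 25] allow nonconvex losses and require bounded gradients. We require convexity and Assumption 3. Our clients must also keep their samples and eventually answer each request, and IDGA sends $R$ times as many vectors as synchronous SGD.

**Comparison with Earlier Lower Bounds.** The bound of [7] applies to methods that form linear combinations of oracle outputs, and it charges for calls to $\nabla H$ and its inverse. It does not settle the case where the server can explore $H$ at no communication cost. Quadratic constructions such as those of [2] give only $\sqrt\kappa$.

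Our construction joins consecutive hidden coordinates by smoothed hinges. In $H$, each hinge is paired with a second hinge that cancels its derivative in the undiscovered coordinate. Thus $H$ has enough curvature to dominate the chain, yet it reveals no new direction. Alternating ownership of links and random rotations with flat regions are established techniques [2, 5, 23]. The cancelling hinge is what gives the exact factor $q$.

## 5 CONCLUSION AND FUTURE WORK

For smooth convex losses under relative similarity, repeating the delayed correction removes the error of DGA in logarithmically many round trips. With exact gradients, the optimal rate per round trip in high dimension is $1-1/\kappa$, both for reproducing the run and for minimizing the loss.

Several questions remain. We have not shown that the factor $6\eta L$ is optimal for identically distributed data. The lower bound concerns Assumption 3, and the smaller class defined by bounded density ratios may allow faster protocols. Nonconvex losses and data-dependent participation are also outside the present analysis.

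## A LEMMA 1 AND PROOF

Let $\mathcal F_t$ be generated by the losses and coins of all steps before $t$, over all levels. Write $\mathrm E_t$ for conditional expectation given $\mathcal F_t$. By induction on $t$, the points $x_t$, $w_t^r$ and $s_t$ are $\mathcal F_t$-measurable and square integrable.

We use the following standard inequality for a convex $L$-smooth function $\phi$ [16]:
$$\|\nabla\phi(a)-\nabla\phi(b)\|^2\le2LV_\phi(a,b). \tag{5}$$
The next lemma uses the three-point identities familiar from Bregman methods [3, 4, 18].

**Lemma 1.** *Let $x,y,z$ be $\mathcal F_t$-measurable, write $F=F^t$, and put*
$$v=\beta\big(\nabla h_t(z)-\nabla h_t(y)\big)+\nabla f_t(y)-\nabla f_t(x).$$
*Under Assumptions 1 and 2,*
$$\begin{aligned}\mathrm E_t\langle v,z-x\rangle={}&\beta\big[V_H(x,z)+V_H(z,y)-V_H(x,y)\big]\\&+V_F(z,x)+V_F(x,y)-V_F(z,y),\end{aligned} \tag{6}$$
$$\mathrm E_t\|v\|^2\le4L\beta^2V_H(z,y)+4LV_F(x,y). \tag{7}$$

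*Proof.* Independence gives $\mathrm E_tv=\beta(\nabla H(z)-\nabla H(y))+\nabla F(y)-\nabla F(x)$. Expanding the divergences shows that
$$\langle\nabla H(z)-\nabla H(y),z-x\rangle=V_H(x,z)+V_H(z,y)-V_H(x,y),$$
$$\langle\nabla F(y)-\nabla F(x),z-x\rangle=V_F(z,x)+V_F(x,y)-V_F(z,y).$$
This proves (6). By (5), $\|v\|^2\le4L\beta^2V_{h_t}(z,y)+4LV_{f_t}(x,y)$. Since $V_\phi$ is linear in $\phi$, taking $\mathrm E_t$ proves (7). ∎

## B PROOF OF THEOREM 1

Put $\ell=\eta L$ and $e_t^r=w_t^r-x_t$. Apply Lemma 1 with $x=x_t$, $y=w_t^{r-1}$ and $z=w_t^r$. Then $e_{t+1}^r=e_t^r-\eta v$. We claim that
$$\mathrm E_t\|e_{t+1}^r\|^2\le\|e_t^r\|^2-2\eta\beta\big[V_H(x,z)-\theta V_H(x,y)\big]. \tag{8}$$

In case (a), use (6), (7), $V_F(z,y)\le V_H(z,y)$ and $V_F(z,x)\ge0$ to obtain
$$\begin{aligned}\mathrm E_t\Big[\langle v,z-x\rangle-\frac\eta2\|v\|^2\Big]\ge{}&\beta V_H(x,z)-\beta V_H(x,y)+(1-2\ell)V_F(x,y)\\&+(\beta-1-2\ell\beta^2)V_H(z,y).\end{aligned}$$
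The last coefficient is nonnegative, because $\beta-1=4\ell\beta$ and $\beta\le2$. Also $V_F\ge V_H/\kappa$, and $(1-2\ell)/\beta=(1-2\ell)(1-4\ell)\ge1-6\ell$. This proves (8).

In case (b), the function $J=H-F$ is convex and $L$-smooth, and
$$v=\nabla J(z)-\nabla J(y)+\nabla F(z)-\nabla F(x).$$
By (5) and $\ell\le1/2$, we have $\frac\eta2\|v\|^2\le V_J(z,y)+V_F(z,x)$. Equation (6) reads
$$\langle v,z-x\rangle=V_H(x,z)-V_J(x,y)+V_J(z,y)+V_F(z,x).$$
Since $V_J\le qV_H$, (8) follows again.

Define
$$\mathcal E_r=\eta\sum_{t<T}\mathrm EV_H(x_t,w_t^r).$$
Sum (8) over $t<T$, take expectations, and use $e_0^r=0$. This gives $\mathcal E_r\le\theta\mathcal E_{r-1}$. Smoothness gives $\mathcal E_0\le\eta LTB^2/2$.

Now let $\nu\le T$ be a stopping time. Sum (8) at level $R$ over $t<\nu$, and drop the terms $-2\eta\beta V_H(x,z)$. We obtain
$$\mathrm E\|e_\nu^R\|^2\le2\beta\theta\,\mathcal E_{R-1}\le2\theta^R\eta LTB^2.$$
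Taking $\nu=t$ proves (3). For the probability bound, let $\nu$ be the first time that $\|e_t^R\|^2\ge u$, or $T$ if there is none, and apply Markov's inequality. ∎

## C LEMMA 2 AND PROOF

Fix $\kappa>1$ and an integer $k\ge1$. Set
$$\gamma=\frac q{4k},\qquad\lambda=\frac{\kappa-1-\gamma}{\kappa+\gamma}\in(0,1).$$
We have $\lambda/q\ge1-2\gamma/(\kappa-1)\ge1-1/(2k)$, so
$$\lambda^k\ge q^k/2. \tag{9}$$

Call $n\in\{0,\dots,k-1\}$ a *stop* for client $i$ in the following cases: $i=1$; $i=2$ and $n$ is odd; $i=3$ and $n$ is even.

**Lemma 2.** *Let $\alpha\in[\lambda^{k/2},1]$. There are numbers $\tau,\rho>0$ and functions $\Psi_1,\Psi_2,\Psi_3$, all independent of $d$, with the following properties. For any orthonormal $u_1,\dots,u_k\in\mathbb R^d$, define*
$$F_i(x)=\Psi_i\big(\|x\|,\langle u_1,x\rangle,\dots,\langle u_k,x\rangle\big),\qquad F=\tfrac13(F_1+F_2+F_3),\qquad H=\kappa F_1.$$

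*(i) The functions $F_i$ and $H$ are convex and $L$-smooth, and $H/\kappa\preceq F\preceq H$.*

*(ii) The function $F$ is $\mu$-strongly convex, where for an absolute constant $C_0\ge1$,*
$$L/\mu\le C_0\,\kappa k^3q^{-2}\,\alpha^2\lambda^{-k}.$$
*Its minimizer is $x^\star=\sum_ja_ju_j$, with fixed coefficients $a_j\in(0,1]$ and $a_k=\alpha/2$.*

*(iii) Let $F_i^{[n]}$ be obtained by replacing the arguments $\langle u_j,x\rangle$, $j>n$, with zero. If $n$ is a stop for client $i$, then $F_i=F_i^{[n]}$ on the open set*
$$\Omega_n=\{x:\|x\|>2\rho\}\cup\{x:|\langle u_j,x\rangle|<\alpha\tau\text{ for all }j>n\}.$$

*Proof.* Constants in $O(\cdot)$ are absolute. All functions below have Lipschitz gradients, so it suffices to check Hessian bounds almost everywhere. We choose $\tau\le1/(8k)$ sufficiently small in terms of $k$, $\kappa$ and $\alpha$.

**Step 1: a hinge and its mask.** Fix a $C^\infty$ convex function $\chi_0$ that vanishes on $(-\infty,1/2]$ and has derivative $1$ on $[1,\infty)$. Let $\chi(u)=\chi_0(2ku)/(2k)$. Then $\chi=0$ on $(-\infty,1/(4k)]$, $\chi'=1$ on $[1/(2k),\infty)$, and $\chi''=O(k)$. Define
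$$P(a,b)=\chi(a-b)+\gamma\chi(a+b/\gamma).$$
Its Hessian is $O(k/\gamma)$, and its third derivatives are bounded by a number $m_3$ independent of $\tau$. The second term ensures that
$$\partial_bP(a,0)=0\qquad\text{for every }a. \tag{10}$$

Fix a smooth even cutoff $\zeta$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
$$\Delta(a,b)=P(a,b)-P(a,0),\qquad G(a,b)=\zeta(b/\tau)\,\Delta(a,b).$$
Then
$$(P-G)(a,b)=P(a,0)\qquad\text{when }|b|\le\tau. \tag{11}$$

By (10) and Taylor's theorem,
$$\Delta=O(kb^2/\gamma),\qquad\Delta_b=O(k|b|/\gamma),\qquad\Delta_{bb}=O(k/\gamma),$$
$$\Delta_a=O(m_3b^2),\qquad\Delta_{ab}=O(m_3|b|),\qquad\Delta_{aa}=O(m_3|b|).$$
Since $G$ vanishes for $|b|\ge2\tau$, the product rule gives
$$|G_{aa}|+|G_{ab}|=O(m_3\tau),\qquad|G_{bb}|\le K-1, \tag{12}$$
for some $K=O(k/\gamma)$ that does not depend on $\tau$.

**Step 2: the chain.** Let $c_j=\lambda^j$. For $1\le j\le k$, define
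$$\alpha_j=\max\{\alpha,\sqrt{c_j}\},\qquad y_j=\frac{\langle u_j,x\rangle}{\alpha_j},\qquad y_j^\star=1-\frac j{2k}.$$
Set $y_0=1$ and $y_{k+1}=0$. Let $x^\perp$ be the component of $x$ orthogonal to all the $u_j$.

Let $\psi_j$ be the even $C^1$ function with $\psi_j(0)=0$ whose second derivative is $K\alpha_j^2/c_j\ge K$ on $(-2\tau,2\tau)$ and a constant $\nu_j$ outside. Choose $\nu_j$ so that $\psi_j'(y_j^\star)=\gamma$. As $\tau\to0$, we have $\nu_j\to\gamma/y_j^\star\in(\gamma,2\gamma]$. Hence $\gamma\le\nu_j\le1$ for small $\tau$.

Define
$$S=\sum_{j=1}^{k+1}c_j\chi(y_{j-1}-y_j)=S_{\rm odd}+S_{\rm even},$$
where the sum is split by the parity of $j$. Also define
$$M=\frac K2\|x^\perp\|^2+\sum_{j=1}^{k+1}c_j\big[\gamma\chi(y_{j-1}+y_j/\gamma)-G(y_{j-1},y_j)\big]+\sum_{j=1}^kc_j\psi_j(y_j).$$
The term $G(y_k,0)$ is identically zero.

The functions $S_{\rm odd}$ and $S_{\rm even}$ are convex. For $M$, note that $\psi_j''(b)-|G_{bb}(a,b)|\ge\gamma$ almost everywhere. Take a direction $v$ in the $y$ coordinates, with $v_0=0$. By (12), the second derivative of the two sums in $M$ is at least
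$$\sum_{j=1}^kc_j\big[\gamma v_j^2-O(m_3\tau)(v_{j-1}^2+v_j^2)\big]\ \ge\ \frac\gamma2\sum_{j=1}^kc_jv_j^2$$
for small $\tau$. Here we used $c_j\le c_{j-1}$. Since $\min_{j\le k}c_j/\alpha_j^2=\lambda^k/\alpha^2$ and $K\ge1$, the function $M$ is strongly convex in $x$ with modulus
$$\mu_M=\frac{\gamma\lambda^k}{2\alpha^2}.$$

Each $y_j$ occurs in two links, and $c_{j+1}\le c_j\le\alpha_j^2$. Also $c_j\psi_j''/\alpha_j^2\le K$. Therefore $M$, $S_{\rm odd}$ and $S_{\rm even}$ are $L_1$-smooth in $x$, for some $L_1=O(k/\gamma)$ with $L_1\ge1$.

**Step 3: the minimizer.** Let $x^\star=\sum_{j\le k}\alpha_jy_j^\star u_j$. Its coefficients are as stated in (ii). Near $x^\star$, every $G$ term vanishes. At $x^\star$, every argument of $\chi$ is at least $1/(2k)$, so $\chi'=1$ there. Hence
$$\partial_{y_j}(S+M/\kappa)=c_{j+1}-c_j+\frac{c_j+\gamma c_{j+1}+\gamma c_j}{\kappa}=0$$
by the choice of $\lambda$. The gradient also vanishes in the orthogonal directions. Thus $x^\star$ minimizes $S+M/\kappa$.

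**Step 4: large queries.** Choose $\rho\ge4\sqrt k$ so that $|\Phi(0)|\le L_1\rho^2$ and $\|\nabla\Phi(0)\|\le L_1\rho$ for each $\Phi\in\{M,S_{\rm odd},S_{\rm even}\}$. On $\|x\|\le2\rho$, we then have $|\Phi|=O(L_1\rho^2)$ and $\|\nabla\Phi\|=O(L_1\rho)$. By the product rule, the Hessian of $\zeta(\|x\|/\rho)\Phi(x)$ has norm at most $C_1L_1$ for an absolute constant $C_1$. Define
$$\Phi^\circ(x)=\zeta(\|x\|/\rho)\Phi(x)+(C_1+1)L_1\,(\|x\|-\rho/2)_+^2.$$

On $\|x\|\le\rho$, this adds a convex function to $\Phi$. On $\|x\|\ge\rho$, the Hessian of $(\|x\|-\rho/2)^2$ is at least $I$, so that of $\Phi^\circ$ is at least $L_1I$. Each $\Phi^\circ$ is therefore convex and $O(L_1)$-smooth, and $M^\circ$ is $\mu_M$-strongly convex. Moreover, $\Phi^\circ=\Phi$ near $x^\star$.

**Step 5: the clients.** Put $H=M^\circ+S_{\rm odd}^\circ+S_{\rm even}^\circ$ and
$$F_1=H/\kappa,\qquad F_2=H/\kappa+3qS_{\rm odd}^\circ,\qquad F_3=H/\kappa+3qS_{\rm even}^\circ.$$
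Then $F=M^\circ/\kappa+S_{\rm odd}^\circ+S_{\rm even}^\circ$. Both $H-F=qM^\circ$ and $F-H/\kappa=q(S_{\rm odd}^\circ+S_{\rm even}^\circ)$ are convex. The function $F$ is $(\mu_M/\kappa)$-strongly convex and has minimizer $x^\star$.

Multiply all the functions by a common constant so that their smoothness bound becomes $L$. Then
$$L/\mu=O(\kappa L_1/\mu_M)=O(\kappa k^3q^{-2}\alpha^2\lambda^{-k}).$$
This proves (i) and (ii).

For (iii), all the functions depend only on $\|x\|$ when $\|x\|>2\rho$. Otherwise suppose that $|y_j|<\tau$ for all $j>n$. We can write
$$M+S=\frac K2\|x\|^2+\sum_{j=1}^{k+1}c_j(P-G)(y_{j-1},y_j)+\sum_{j=1}^k\Big[c_j\psi_j(y_j)-\frac{K\alpha_j^2}2y_j^2\Big].$$
We use this expression to define $\Psi_i$. The brackets with $j>n$ vanish. By (11), link $n+1$ equals $c_{n+1}P(y_n,0)$, and each later link equals $c_j(1+\gamma)\chi(y_{j-1})=0$. Thus $H$ is unchanged when the arguments $y_j$, $j>n$, are replaced with zero.

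In $S$, every link $j>n+1$ vanishes, because $2\tau\le1/(4k)$. If $n$ is a stop for client 2 or 3, then link $n+1$ does not belong to that client's part of $S$. This proves (iii). ∎

## D PROOF OF THEOREM 2

Take $k=R+1$ and $x_0=0$. Use the functions of Lemma 2 with a uniformly random orthonormal family $u_1,\dots,u_k$. The value of $\alpha$ is chosen below.

**A truncated execution.** Run the protocol with modified oracles. After receiving the replies of $n$ round trips, the server queries $F_1^{[n]}$. During round trip $r$, client $i\in\{2,3\}$ queries $F_i^{[n]}$, where $n$ is whichever of $r-1$ and $r$ is a stop for that client.

By induction, all information available before round trip $r$ depends only on $u_1,\dots,u_{r-1}$ and the protocol's randomness. A query made to $F_i^{[n]}$ therefore depends on the family only through $u_1,\dots,u_n$.

Conditionally on these vectors, each $u_j$ with $j>n$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. For a query $x$ with $\|x\|\le2\rho$, concentration on the sphere gives
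$$\Pr\big(|\langle u_j,x\rangle|\ge\alpha\tau\big)\le2\exp\Big(-\frac{(d-k)\alpha^2\tau^2}{8\rho^2}\Big).$$

There are $e^{o(d)}$ queries, and $k,\alpha,\tau,\rho$ do not depend on $d$. For large $d$, a union bound shows that with probability at least $3/4$, every query to $F_i^{[n]}$ lies in $\Omega_n$. Since $\Omega_n$ is open, Lemma 2(iii) shows that both the value and the gradient then agree with those of $F_i$. On this event, the true and truncated executions coincide.

The truncated output does not depend on $u_k$. Replacing $u_k$ with $-u_k$ preserves the distribution of the family and moves $x^\star$ by distance $\alpha$. Hence the truncated output is at distance at least $\alpha/2$ from $x^\star$ with probability at least $1/2$. For the true execution,
$$\Pr\big(\|\hat x-x^\star\|\ge\alpha/2\big)\ge1/4. \tag{13}$$
By averaging, (13) holds for some fixed family $u_1,\dots,u_k$. Note also that $\|x^\star\|^2\le k$.

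**Part (a).** Let $A_1=3C_0\kappa k^4q^{-3}$ and $A=512kA_1/q$. This $A$ has the form stated in the theorem. Choose
$$\alpha^2=\min\{1,\ \lambda^k\eta LT/A_1\}.$$
It lies in $[\lambda^k,1]$, because $\eta LT\ge A\ge A_1$. Lemma 2(ii) gives $\eta\mu T\ge3k/q$. By (9),
$$\log\frac{4\sqrt k}{\alpha}\le\log(4\sqrt{2k})+\frac k2\log\frac1q\le\frac{3k}q.$$

Gradient descent with $\eta\le1/L$ satisfies $\|x_t-x^\star\|\le e^{-\eta\mu t}\|x^\star\|$. Therefore $\|x_T-x^\star\|\le\alpha/4$ and $0<B^2\le4k$. Combining these facts with (13) and (9),
$$\mathrm E\|\hat x-x_T\|^2\ge\frac{\alpha^2}{64}\ge\frac{B^2}{256k}\min\Big\{1,\frac{q^{R+1}\eta LT}{2A_1}\Big\}\ge\frac{B^2}A\min\{1,q^R\eta LT\}.$$

**Part (b).** Choose $\alpha^2=\lambda^k$. Strong convexity and (13) give $\mathrm EF(\hat x)-F(x^\star)\ge\mu\alpha^2/32$. Also $0<V_H(x^\star,0)\le Lk/2$. Thus
$$\frac{\mathrm EF(\hat x)-F(x^\star)}{V_H(x^\star,0)}\ge\frac{\mu\lambda^k}{16Lk}\ge\frac{q^{R+3}}{32C_0\kappa k^4}\ge\frac{q^R}A.\qquad∎$$

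## E PROOF OF THEOREM 3

Fix an epoch and use the notation of Appendix B, with $s=s_t$. By (4), $e_{t+1}^r=e_t^r-\eta v'$, where
$$v'=\frac{\omega_t^r}p\,v+\Big(1-\frac{\omega_t^r}p\Big)\big(\nabla f_t(s)-\nabla f_t(x)\big).$$
We have $\mathrm E_tv'=\mathrm E_tv$, and both random coefficients have second moment at most $1/p$. Using (5), (7), $\beta=2$ and $\eta L/p\le1/16$, we get
$$\frac\eta2\mathrm E_t\|v'\|^2\le V_H(z,y)+\frac14V_F(x,y)+\frac18V_F(s,x).$$
Together with (6) and Assumption 3, this gives
$$\mathrm E_t\|e_{t+1}^r\|^2\le\|e_t^r\|^2-2\eta\Big[2V_H(x,z)+V_F(z,x)-2\vartheta V_H(x,y)-\frac18V_F(s,x)\Big]. \tag{14}$$

For a trajectory $w$, let $\mathcal G(w)=\eta\sum_{t<T}\mathrm EV_{F^t}(w_t,x_t)$. This is a convex function of $w$. Put $Z_r=2\vartheta\mathcal E_{r-1}+\mathcal G(s)/8$. Summing (14) over all steps, and then over an initial segment, yields
$$2\mathcal E_r+\mathcal G(w^r)\le Z_r,\qquad\max_t\mathrm E\|e_t^r\|^2\le2Z_r. \tag{15}$$

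Let $W=\sum_{r=1}^m\vartheta^{m-r}\le8\kappa/3$, and let $s'$ be the next snapshot. Define the potential at the start of the epoch by $\Gamma=2\mathcal E_0+W\mathcal G(s)$. Multiply the first inequality in (15) by $\vartheta^{m-r}$ and sum over $r$. By convexity and $\vartheta^m\le e^{-3/4}<1/2$,
$$2\mathcal E_m+W\mathcal G(s')\le2\vartheta^m\mathcal E_0+\frac W8\mathcal G(s)\le\frac\Gamma2.$$
So the potential is at least halved in every epoch.

For $r\ge2$, (15) also gives $Z_r\le\vartheta Z_{r-1}+\mathcal G(s)/8$. Hence $Z_m\le2\vartheta^m\mathcal E_0+W\mathcal G(s)/8\le\Gamma/2$, and the last level of the epoch has mean squared error at most $\Gamma$.

In the first epoch, $\Gamma\le(2+W)\eta LTB^2/2\le\frac73\kappa\,\eta LTB^2$. The error after $n$ epochs is at most $2^{1-n}$ times this quantity, which proves the bound.

In one epoch, a client sample is differentiated $1+pm$ times in expectation, and a draft loss $2pm$ times. Finally, $pm\le3\max\{1,16\kappa\eta L\}$. ∎

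## F PROOFS OF THE COROLLARIES

**Corollary 1.** In Theorem 1, either $\theta=q$ or $\theta\to q$. This gives the upper bound, and in particular $R^\star=O(\log(\eta LT))$.

Apply Theorem 2(a) with $R=R^\star$. The number $A$ is polylogarithmic in $\eta LT$, so eventually $\eta LT\ge A$ and $1/A>\epsilon^2$. Accuracy $\epsilon$ then forces $q^{R^\star}\eta LT\le A\epsilon^2$. Taking logarithms gives the lower bound. ∎

**Corollary 2.** Write $F^\star=F(x^\star)$. By (5) and independence across clients,
$$\mathrm E_t\|\nabla f_t(x_t)\|^2\le4L(F(x_t)-F^\star)+2\sigma^2/N.$$
Since $\eta L\le1/8$, convexity gives
$$\mathrm E_t\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-\eta(F(x_t)-F^\star)+2\eta^2\sigma^2/N.$$
Set
$$U=\frac{\|x_0-x^\star\|^2}{\eta T}+\frac{2\eta\sigma^2}N=\frac{L\|x_0-x^\star\|^2+2\sigma^2/L}{\sqrt{NT}}.$$
Summation shows that $\frac1T\sum_{t<T}\mathrm E(F(x_t)-F^\star)\le U$ and $\mathrm E\|x_t-x^\star\|^2\le\eta TU$ for all $t\le T$. Hence $B^2\le4\eta TU$.

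Smoothness and (5) imply
$$F(z)-F^\star\le2(F(x)-F^\star)+L\|z-x\|^2.$$
Apply this with $z=w_t^R$ and $x=x_t$. By Theorem 1 and $(\eta LT)^2=NT$,
$$\frac1T\sum_{t<T}\mathrm E\big(F(w_t^R)-F^\star\big)\le2U+8\theta^RNT\,U\le3U.$$
Jensen's inequality completes the proof. ∎
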